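# Support Certificates and Intrinsic Dimension: Short Proofs without Nets or Matrix Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Choi (2026), a Hausdorff confidence bound for a compact support observed through repeated Gaussian measurements of unknown variance. One extra independent sample point replaces the packing and occupancy argument. A shift of the radial Gaussian density replaces the Chernoff calculation. The proof cites no concentration or covering theorem, gives the full statement, and improves two of its constants. We also reprove the second result in the title of that paper, consistency of a local covariance estimator of dimension, from a single limit of rescaled measures. Both theorems are Choi's; the contribution here is the simpler proofs.

## 1 Introduction

The main theorem of Choi (2026, Theorem 1) justifies the passage

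$$
\text{noisy repeats}\ \longrightarrow\ \text{confidence radius for the support}\ \longrightarrow\ \text{certified nearby manifold}.
$$

The second arrow is the triangle inequality. The first needs two estimates: the latent sample comes close to every point of the support, and no averaged observation lies far from its latent point. We reduce each estimate to one displayed inequality.

**Coverage from one extra point.** Suppose every ball of radius $h/2$ centered on the support has mass at least $p$. If $N$ sample points leave a hole of radius $h$, a fresh point falls in the concentric ball of radius $h/2$ with probability at least $p$. Hence

$$
p\,\mathbb P\{\text{there is a hole}\}\le\mathbb P\{\text{the fresh point is farther than }h/2\text{ from the sample}\}\le(1-p)^N .
$$

**Noise from a radial shift.** The length of a standard Gaussian vector in $\mathbb R^q$ has a density $g$ with

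$$
g(r+t)\le e^{-t^2/2}g(r)\qquad(r>\sqrt{q-1},\ t\ge0).
$$

This follows from $1+u\le e^u$, and integration in $r$ gives the required tail bound.

## 2 Related work

**Support coverage.** The coverage bound used by Choi is that of Chazal et al. (2013, Theorem 3.3), who follow Cuevas and Rodríguez-Casal (2004). Taupin (2026, Lemma A.1) uses it with the same constant. The usual proof constructs a maximal separated set, bounds its size by disjoint smaller balls, and takes a union bound over its points. See Choi (2026, Appendix A) or Reznikov and Saff (2015, Section 5.2).

Our replacement uses classical ideas. The extra point is a ghost sample of size one, in the sense of Vapnik and Chervonenkis (1971) and Haussler and Welzl (1987). Equivalently, we apply Markov's inequality to the uncovered mass, whose mean is given by the formula of Robbins (1944). Rogers (1957) uses expected uncovered volume to construct coverings, and Maurer (2022) studies uncovered mass in metric spaces.

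**Gaussian norms.** Choi derives the norm tail through the chi-square moment generating function, following Laurent and Massart (2000). Another standard derivation invokes Gaussian concentration for Lipschitz functions; see Vempala and Wibisono (2026, Lemma 14). That derivation is brief because the work lies in the cited theorem. Our shift is the radial version of a familiar argument for the one-dimensional normal tail. Arias-Castro and Pu (2016) also obtain concentration directly from radial densities. We claim no novelty for the tail inequality.

**Flatness and local covariance.** Käfer (2018) proves that summable bilateral flatness implies $C^1$ regularity, and credits an independent proof to Ranjbar-Motlagh. Our chord and plane comparisons are versions of his Lemmas 3.1 and 3.2. Our minimization argument for surjectivity is adapted from Choi (2026, Appendix B, Step 4). Limits of rescaled measures are the tangent measures of Preiss (1987). Boricaud and Buet (2025, Proposition 5.3) use them to identify local covariance limits at almost every point of a rectifiable set, in a noiseless model. The covariance of the tangent disk appears in Arias-Castro et al. (2017, Lemma 13) and Lim et al. (2021).

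## 3 Contributions and logical scope

1. **The main theorem.** Theorem 1 contains Choi's Theorem 1 under the same hypotheses. Its proof needs no net, packing bound, moment generating function or choice of Chernoff parameter. It also replaces $4^s$ by $2^s$ and $\sqrt q$ by $\sqrt{q-1}$. The chi-square law of the residual and the final triangle inequality are the same as in the original proof.

2. **The dimension theorem.** Theorem 3 is Choi's Theorem 9, including its almost-sure and fixed-anchor forms. The original argument uses a $C^1$ regularity theorem, the area formula, matrix Bernstein, two covariance perturbation inequalities and counts in thin shells. We use a bi-Lipschitz projection, the scalar Bernstein inequality and convergence against test functions.

The proofs are in the appendices and assume no result of Choi's paper. Appendix A alone proves the main theorem.

## 4 Setting and certificate targets

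Let $\mu$ be a Borel probability measure on $\mathbb R^q$ with compact support $E$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B,\overline B$ for open and closed balls. The Hausdorff distance $d_H$ between two nonempty compact sets is the least $t$ such that each lies within distance $t$ of the other.

The data are

$$
X_{i\ell}=Z_i+\varepsilon_{i\ell},\qquad Z_i\sim\mu,\qquad \varepsilon_{i\ell}\sim N(0,\sigma^2I_q),\tag{1}
$$

for $1\le i\le N$ and $1\le\ell\le k$. All the $Z_i$ and $\varepsilon_{i\ell}$ are independent, $k\ge2$, and $\sigma\ge0$ is unknown. The main theorem assumes that, for given $c_0,s,t_0>0$,

$$
\mu(\overline B(x,t))\ge c_0t^s\qquad(x\in E,\ 0<t\le t_0).\tag{2}
$$

Put $Y_i=k^{-1}\sum_\ell X_{i\ell}$ and $Y=\{Y_1,\dots,Y_N\}$. A *witness* is a nonempty compact embedded $C^2$ submanifold of $\mathbb R^q$ without boundary, of dimension between $1$ and $q-1$. A deterministic verifier is *sound* if every candidate $M$ it accepts is a witness and satisfies the reported bounds

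$$
\operatorname{reach}(M)\ge\widehat\tau>0,\qquad d_H(Y,M)\le e_M.\tag{3}
$$

We write $\mathsf{EMIT}$ for the event that a certificate is issued for an accepted candidate.

## 5 Theory and certificate guarantees

Fix $\delta_C,\delta_L,\delta_E>0$ with sum $\delta<1$. Let $\nu=Nq(k-1)$, and define $q_{\nu,\delta_C}$ by $\mathbb P\{\chi^2_\nu<q_{\nu,\delta_C}\}=\delta_C$. Set

$$
S=\sum_{i,\ell}|X_{i\ell}-Y_i|^2,\qquad U=\frac{S}{q_{\nu,\delta_C}},\qquad a=\sqrt{\frac Uk}\Bigl(\sqrt q+\sqrt{2\log(N/\delta_L)}\Bigr).\tag{4}
$$

Let $h\in(0,2t_0]$ be nonrandom and satisfy

$$
\frac{4^s}{c_0h^s}\exp\{-Nc_0(h/2)^s\}\le\delta_E,\tag{5}
$$

and put $\eta=h+a$.

**Theorem 1 (Support confidence; Choi's Theorem 1).** *Assume (1) and (2). Then*

$$
\mathbb P\{d_H(E,Y)\le\eta\}\ge1-\delta.\tag{6}
$$

*On this one event, every candidate accepted by a sound verifier satisfies $d_H(E,M)\le\eta+e_M$. Thus, however an accepted candidate and its dimension are measurably selected from the data,*

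$$
\mathbb P\{\mathsf{EMIT},\ d_H(E,M)>\eta+e_M\}\le\delta.\tag{7}
$$

*These conclusions also hold with $\sqrt{q-1}$ in place of $\sqrt q$ in (4) and $2^s$ in place of $4^s$ in (5).*

*Full proof.* See Appendix A.

## 6 Intrinsic dimension and consistency

### 6.1 The geometric limit

Fix integers $1\le d<q$. Normalize the Hausdorff measure $\mathcal H^d$ to agree with Lebesgue measure on $d$-planes. Call $x\in E$ *regular* if it satisfies Choi's two local hypotheses.

* There are $R>0$ and a summable sequence $\beta_j\ge0$ with the following property. Put $\rho_j=2^{-j}R$. For each $z\in E\cap B(x,2R)$ and $j\ge0$, some linear $d$-plane $V_{z,j}$ satisfies
$$
d_H\bigl(E\cap\overline B(z,\rho_j),\ (z+V_{z,j})\cap\overline B(z,\rho_j)\bigr)\le\beta_j\rho_j.\tag{8}
$$
* Near $x$, we have $\mu=f\,\mathcal H^d|_E$ with $f$ continuous and positive.

**Proposition 2 (Tangent measure).** *If $x$ is regular, there is a linear $d$-plane $V$ such that, for every continuous compactly supported $\phi$,*

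$$
\mu_r(\phi):=r^{-d}\int\phi\Bigl(\frac{z-x}{r}\Bigr)\,d\mu(z)\ \longrightarrow\ \Lambda(\phi):=f(x)\int_V\phi\,d\mathcal H^d\qquad(r\downarrow0).\tag{9}
$$

*Moreover, some neighborhood of $x$ in $E$ has Hausdorff dimension $d$.*

*Full proof.* See Appendix B.

### 6.2 The estimator and its consistency

Extend (1) to all $i\ge0$ and $\ell\ge1$. Given nonrandom $k_n\ge2$ and $r_n>0$, put

$$
Y_{i,n}=\frac1{k_n}\sum_{\ell\le k_n}X_{i\ell},\qquad I_n=\{1\le i\le n:|Y_{i,n}-Y_{0,n}|\le r_n\},\qquad m_n=\#I_n.
$$

Let $\widehat C_n$ be the centered covariance of $(Y_{i,n})_{i\in I_n}$ with divisor $m_n$, taken to be zero if $m_n<2$. Let $\widehat d_n$ count its eigenvalues exceeding $r_n^2/(2(q+2))$. The population counterpart is $C_x(r)=\operatorname{Cov}(Z\mid Z\in\overline B(x,r))$, where $Z\sim\mu$.

**Theorem 3 (Dimension consistency; Choi's Theorem 9).** *Suppose every point of $E$ is regular with the same $d$. Then $\dim_HE=d$. If*

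$$
r_n\downarrow0,\qquad nr_n^d\to\infty,\qquad \frac{k_nr_n^2}{\log(n+1)}\to\infty,\tag{10}
$$

*then $r_n^{-2}\|\widehat C_n-C_{Z_0}(r_n)\|\to0$ in probability and $\mathbb P\{\widehat d_n=d\}\to1$. If also $nr_n^d/\log(n+1)\to\infty$, then almost surely the covariance limit holds and $\widehat d_n=d$ for all large $n$.*

*If $Z_0$ is replaced by a fixed point $x$, the conclusions about $\widehat C_n$ and $\widehat d_n$ require only that $x$ be regular.*

*Full proof.* See Appendix C.

## 7 Discussion and limitations

**Assumptions.** The lower mass bound, the Gaussian model and the flatness condition remain hypotheses. The coverage step applies unchanged in any compact metric space. Since the proof never uses smoothness of the witness, it also covers witnesses with boundary.

**Results not covered.** Choi's longer calculations also give a $C^1$ regularity theorem and a finite-sample covariance radius (Theorem 3 and Proposition 8 there). Neither is needed for the two theorems above, and we do not reprove them.

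## AI Use Statement

An AI system wrote this paper. The proofs have not been refereed or formally verified.

## Appendix A. Proof of Theorem 1

**Step 1: coverage.** Put $p=c_0(h/2)^s$ and $D(x)=\min_{1\le i\le N}|x-Z_i|$. Draw $Z_0\sim\mu$ independently of the sample. If $D(x)>h$ for some $x\in E$, then $D>h/2$ throughout $\overline B(x,h/2)$, a ball of mass at least $p$ by (2). Therefore

$$
p\,\mathbb P\Bigl\{\max_ED>h\Bigr\}\le\mathbb P\{D(Z_0)>h/2\}=\mathbb E\Bigl[\bigl(1-\mu(\overline B(Z_0,h/2))\bigr)^N\Bigr]\le e^{-Np}.\tag{11}
$$

The first inequality conditions on the sample, and the equality conditions on $Z_0$. Since $1/p=2^s/(c_0h^s)$, either version of (5) gives $\mathbb P\{\max_ED>h\}\le\delta_E$.

**Step 2: the Gaussian norm.** For $G\sim N(0,I_q)$, the density of $|G|$ is $g(r)\propto r^{q-1}e^{-r^2/2}$. If $r>\sqrt{q-1}$ and $t\ge0$, then $(1+t/r)^{q-1}\le e^{(q-1)t/r}\le e^{rt}$. Thus

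$$
g(r+t)=(1+t/r)^{q-1}e^{-rt-t^2/2}g(r)\le e^{-t^2/2}g(r).
$$

Integrating over $r>\sqrt{q-1}$ gives

$$
\mathbb P\{|G|>\sqrt{q-1}+t\}\le e^{-t^2/2}.\tag{12}
$$

**Step 3: the unknown variance.** Suppose $\sigma>0$. Subtracting group means is an orthogonal projection of rank $\nu$ on $\mathbb R^{Nkq}$, and it removes the latent points. Hence $S/\sigma^2\sim\chi^2_\nu$ and $\mathbb P\{U<\sigma^2\}=\delta_C$. Each $Y_i-Z_i$ has the law of $\sigma G/\sqrt k$. Taking $t=\sqrt{2\log(N/\delta_L)}$ in (12), a union bound gives, for either version of $a$,

$$
\mathbb P\Bigl\{\max_i|Y_i-Z_i|>a\Bigr\}\le\delta_C+Ne^{-t^2/2}=\delta_C+\delta_L.
$$

If $\sigma=0$, this probability is zero.

**Step 4: conclusion.** With probability at least $1-\delta$, we have $\max_ED\le h$, and $Z_i\in E$ and $|Y_i-Z_i|\le a$ for all $i$. Then every point of $E$ is within $h+a$ of $Y$, and every point of $Y$ is within $a$ of $E$. This proves (6). Whenever $d_H(E,Y)\le\eta$, every $M$ satisfying (3) obeys

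$$
d_H(E,M)\le d_H(E,Y)+d_H(Y,M)\le\eta+e_M.
$$

This proves the simultaneous statement and (7). $\square$

## Appendix B. Proof of Proposition 2

We use two standard facts. An $L$-Lipschitz map increases $\mathcal H^\alpha$ by a factor of at most $L^\alpha$. Orthogonal projections $P,Q$ of equal rank satisfy $\|P-Q\|=\|(I-P)Q\|$ (see Käfer, 2018, Lemma 2.4).

Translate so that $x=0$. Let $P_{z,j}$ be the orthogonal projection onto $V_{z,j}$, and put $T_J=\sum_{j\ge J}\beta_j$.

**Step 1: one plane approximates the set near the origin.** For $y,z\in E\cap B(0,2R)$ with $|y-z|\le\rho_{j+1}$, we claim that

$$
\|P_{y,j}-P_{z,j+1}\|\le4\beta_j+\beta_{j+1}.\tag{13}
$$

Given a unit vector $v\in V_{z,j+1}$, use (8) to choose $w\in E\cap\overline B(z,\rho_{j+1})$ within $\beta_{j+1}\rho_{j+1}$ of $z+\rho_{j+1}v$. Both $z$ and $w$ lie in $\overline B(y,\rho_j)$, so both are within $\beta_j\rho_j$ of $y+V_{y,j}$. Hence $\rho_{j+1}\operatorname{dist}(v,V_{y,j})\le2\beta_j\rho_j+\beta_{j+1}\rho_{j+1}$, which proves (13).

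Taking $y=z=0$ shows that $P_{0,j}$ converges to an orthogonal projection $P$ of rank $d$, with $\|P-P_{0,J}\|\le5T_J$. Let $V$ be its range, and put $K_J=E\cap\overline B(0,\rho_{J+2})$. For $z\in K_J$ and $j>J$, summing (13) along $(0,J),(z,J+1),\dots,(z,j)$ then gives $\|P-P_{z,j}\|\le10T_J$.

It follows that, for $z,w\in K_J$ and $v\in V$ with $|v|\le\rho_{J+1}$,

$$
|(I-P)(w-z)|\le12T_J|w-z|,\qquad \operatorname{dist}(z+v,E)\le12T_J|v|.\tag{14}
$$

Indeed, let $t$ be $|w-z|$ or $|v|$, respectively. We may assume $t>0$ and choose $j>J$ with $\rho_j/2<t\le\rho_j$. By (8), the quantity $|(I-P_{z,j})(w-z)|$, respectively $\operatorname{dist}(z+P_{z,j}v,E)$, is at most $\beta_j\rho_j\le2T_Jt$. Replacing $P_{z,j}$ by $P$ adds at most $10T_Jt$.

In particular,

$$
(1-12T_J)|w-z|\le|Pw-Pz|\le|w-z|\qquad(z,w\in K_J).\tag{15}
$$

**Step 2: the projection covers a disk.** Fix $J_0$ with $12T_{J_0}\le1/2$, and write $K=K_{J_0}$ and $\rho=\rho_{J_0+2}$. Given $u\in V$ with $|u|\le\rho/6$, choose $z$ in the compact set $K$ to minimize the length of $v=u-Pz$. Since $0\in K$, we have $|v|\le|u|$, and (15) gives $|z|\le2|Pz|\le4|u|$.

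By (14), some $w\in E$ satisfies $|w-z-v|\le|v|/2$. Then $|w|\le6|u|\le\rho$, so $w\in K$, and

$$
|u-Pw|=|P(z+v-w)|\le|v|/2.
$$

Minimality forces $v=0$. Thus $PK$ contains $V\cap\overline B(0,\rho/6)$. Since $P$ is bi-Lipschitz on $K$, we obtain $\dim_HK=d$.

**Step 3: rescale.** Let $\psi:PK\to K$ be the inverse of $P|_K$. By (15), $|u|\le|\psi(u)|\le2|u|$. By (14) with $z=0$,

$$
\psi(u)-u=(I-P)\psi(u)=o(|u|)\qquad(u\to0).
$$

Also, (15) and continuity of $f$ give $\mu(A)=(f(0)+o(1))\,\mathcal H^d(PA)$ as $J\to\infty$, uniformly over Borel sets $A\subset K_J$.

It suffices to treat $\phi\ge0$, vanishing outside some ball $\overline B(0,L)$. For each $J$, the function $\phi(\cdot/r)$ vanishes on $E\setminus K_J$ once $r$ is small. Therefore

$$
\mu_r(\phi)=(f(0)+o(1))\int_{r^{-1}PK}\phi\bigl(\psi(rv)/r\bigr)\,d\mathcal H^d(v).
$$

The integrand is bounded, vanishes for $|v|>L$, and tends to $\phi(v)$. By Step 2, the domain contains $V\cap\overline B(0,L)$ for small $r$. Dominated convergence proves (9). $\square$

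## Appendix C. Proof of Theorem 3

We use the scalar Bernstein inequality (Boucheron et al., 2013, Chapter 2). If $W_1,\dots,W_n$ are iid with $|W_i-\mathbb EW_i|\le b$ and variance at most $v$, then for $t>0$,

$$
\mathbb P\Bigl\{\Bigl|\sum_i(W_i-\mathbb EW_i)\Bigr|>t\Bigr\}\le2\exp\Bigl(-\frac{t^2}{2nv+2bt/3}\Bigr).
$$

First let $Z_0=x$ be a fixed regular point. Limits of random quantities below hold in probability under (10), and almost surely under the stronger rate condition. A *test function* is a compactly supported Lipschitz function. Define two measures by

$$
\Lambda_n(\phi)=\frac1{nr_n^d}\sum_{i=1}^n\phi\Bigl(\frac{Z_i-x}{r_n}\Bigr),\qquad
\widehat\Lambda_n(\phi)=\frac1{nr_n^d}\sum_{i=1}^n\phi\Bigl(\frac{Y_{i,n}-Y_{0,n}}{r_n}\Bigr).
$$

**Step 1: the latent sample.** For a test function $\phi$, the variables $\phi((Z_i-x)/r_n)$ are iid and uniformly bounded. By (9), their variance is at most $r_n^d\mu_{r_n}(\phi^2)=O(r_n^d)$. For each $\gamma>0$, Bernstein's inequality gives a constant $c>0$, independent of $n$, such that

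$$
\mathbb P\{|\Lambda_n(\phi)-\mu_{r_n}(\phi)|>\gamma\}\le2e^{-cnr_n^d}.
$$

This bound tends to zero, and it is summable under the stronger rate condition. Hence $\Lambda_n(\phi)\to\Lambda(\phi)$, by (9) and the Borel–Cantelli lemma.

**Step 2: the noise.** Corresponding atoms of $\Lambda_n$ and $\widehat\Lambda_n$ are at distance at most

$$
\xi_n=\frac2{r_n}\max_{0\le i\le n}|Y_{i,n}-Z_i|.
$$

By (12), outside an event of probability at most $(n+1)^{-2}$,

$$
\xi_n\le\frac{2\sigma\bigl(\sqrt q+\sqrt{6\log(n+1)}\bigr)}{\sqrt{k_nr_n^2}}.
$$

Thus $\xi_n\to0$ almost surely. Choose a test function $\phi_1\ge0$ equal to one within distance one of the support of $\phi$. When $\xi_n\le1$,

$$
|\widehat\Lambda_n(\phi)-\Lambda_n(\phi)|\le\operatorname{Lip}(\phi)\,\xi_n\,\Lambda_n(\phi_1).
$$

Step 1, applied to $\phi$ and $\phi_1$, now gives $\widehat\Lambda_n(\phi)\to\Lambda(\phi)$.

**Step 3: restrict to the unit ball.** Let $F$ be a polynomial multiplied by the indicator of $\overline B(0,1)$. For $\gamma>0$, put $\omega(u)=\max\{0,\,1-\bigl||u|-1\bigr|/\gamma\}$. Then

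$$
\phi^\pm=(1-\omega)F\pm\omega\sup|F|
$$

are test functions with $\phi^-\le F\le\phi^+$. The unit sphere is $\Lambda$-null, so $\Lambda(\phi^+-\phi^-)\to0$ as $\gamma\downarrow0$. Consequently both $\widehat\Lambda_n(F)$ and $\mu_{r_n}(F)$ tend to $\Lambda(F)$.

**Step 4: read off the covariance.** Restrict each of $\widehat\Lambda_n$, $\mu_{r_n}$ and $\Lambda$ to the closed unit ball and normalize it. The resulting covariances are, respectively,

$$
r_n^{-2}\widehat C_n\quad(\text{if }m_n>0),\qquad r_n^{-2}C_x(r_n),\qquad \frac{P}{d+2}.
$$

The last value follows by symmetry, since a uniform point of the unit $d$-disk has mean squared length $\int_0^1t^2\,d\,t^{d-1}\,\mathrm dt=d/(d+2)$.

By Step 3, the masses and the first and second moments on the ball converge. The limiting mass is positive, so $m_n=nr_n^d\,\widehat\Lambda_n(\overline B(0,1))\to\infty$, and the first two matrices both tend to the third. This proves the covariance assertion. The limit has $d$ eigenvalues equal to $1/(d+2)$, and the others are zero. The threshold $1/(2(q+2))$ lies strictly between these values. Continuity of eigenvalues therefore gives the assertions about $\widehat d_n$.

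**Step 5: the global statement.** Suppose every point of $E$ is regular. Since $Z_0$ is independent of the other latent points and the errors, Steps 1–4 apply conditionally on $Z_0=x$. Integrating against $\mu(dx)$ preserves probability-one statements and, by dominated convergence, convergence in probability. Finally, finitely many of the neighborhoods in Proposition 2 cover the compact set $E$, so $\dim_HE=d$. $\square$
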